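# Joint Gaussianity of the MUSIC and g-MUSIC Cost Functions: Sharp Limits on the Number of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schenck, Mestre and Pesavento showed that the MUSIC and g-MUSIC cost functions, evaluated at a fixed number $L$ of directions, are asymptotically jointly Gaussian. This article determines how large $L$ may be. The setting is theirs: the snapshots are Gaussian with bounded covariance, the noise cluster is separated, and the numbers of sensors and sources are proportional to the number $N$ of snapshots. For an array made of equally spaced copies of a $d$-sensor subarray, the total variation distance to their Gaussian law is $O(\sqrt{L\min\{d,\sqrt L\}/N})$, wherever the directions lie. Explicit linear arrays attain this order, truncated at one, when $L\ge3$ and the array and subarray sizes are powers of two. The approximation therefore holds uniformly for $L=o(N)$ on uniform linear arrays and for $L=o(N^{2/3})$ on arbitrary arrays, and neither range can be extended.

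**Index Terms.** MUSIC, g-MUSIC, central limit theorem, total variation, random matrix theory, sparse arrays, probability of resolution.

## I. Introduction

MUSIC [2] and its large-array modification g-MUSIC [3] locate sources at the minima of a random cost function. Whether they succeed depends on the values of this function at several directions at once. Schenck, Mestre and Pesavento [1] proved a central limit theorem (CLT) for a fixed number $L$ of such values, and used the case $L=3$ to predict the probability of resolving two sources. A search grid, or a criterion that involves many pairs of sources, requires $L$ to grow with the array.

The purpose of this paper is to find the largest $L$ for which that CLT remains true. We measure the error in total variation, so that it covers every event determined by the $L$ values. The answer depends on the geometry of the array.

Earlier CLTs for sample eigenvectors treat a fixed number of statistics. These include quadratic forms [4], the g-MUSIC estimates [5], components of spiked eigenvectors [6], and traces $\operatorname{tr}[f(\hat R)B]$ with $B$ of growing rank [7]. The closest sharp results in growing dimension concern the entries of a white Wishart matrix. A $d\times d$ block is asymptotically Gaussian exactly when $d^3=o(N)$ [8], [9], and Brennan, Bresler and Huang [10] treat other sets of entries through subgraph counts. Our lower bound adapts the signed triangle statistic of [9]. The upper bounds of [8]–[10] do not apply here, since the cost functions are nonlinear in the sample covariance, the population is not white, and steering vectors do not select entries. We use instead the Gaussian interpolation of [11] and the iterated integration by parts with which Nourdin and Peccati [12] obtained optimal one-dimensional rates.

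Under the first three assumptions of [1], restated below, the contributions are the following.

- We bound the total variation error for both cost functions, uniformly over the directions. The nondegeneracy condition of [1] (its Assumption 4) is not needed.
- We construct linear arrays that attain the bound. Beyond the critical number of directions, their cost functions are far from every Gaussian law.
- We show that the probability of resolution predicted in [1] has error $O(N^{-1/2})$.

Sections II–IV describe the setting and Section V states the results. Sections VI and VII contain the proofs, with three lemmas deferred to the appendices.

*Notation.* The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. We put $\varepsilon=N^{-1/2}$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A quantity is *negligible* if it is $O(e^{-cN})$. All statements are for $M$ large enough.

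## II. Signal Model

An array of $M$ sensors with unit-norm steering vectors $\mathbf a(\theta)$ receives $K$ sources in white noise. The covariance matrix is
$$R=AR_{\rm s}A^H+\gamma_1I=\sum_m\gamma_m\Pi_m .$$
Here $\gamma_1<\gamma_2<\cdots$ are the distinct eigenvalues, $\Pi_m$ are the eigenprojectors, $K_m$ are their ranks, and $K_1=M-K$. The $N$ snapshots form the columns of $Y$. The matrix $\hat R=YY^H/N$ has eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_M$ and eigenvectors $\hat e_m$.

Let $d$ divide $M$ and put $M_d=M/d$. We say that the array has *period* $d$ if
$$\mathbf a(\theta)=\mathbf c(\psi(\theta))\otimes\mathbf b(\theta),\qquad \mathbf c(\psi)=M_d^{-1/2}\big(e^{2\pi\mathrm jk\psi}\big)_{k=0}^{M_d-1},$$
with $\psi(\theta)$ real and $\mathbf b(\theta)\in\mathbb C^d$. This describes equally spaced translates of any subarray of $d$ sensors. A uniform linear array (ULA) has period 1, and every array has period $M$. If $d$ is a period, so is each multiple of $d$ that divides $M$.

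## III. Random Matrix Theory Preliminaries

**Assumption 1.** The ratio $M/N$ converges to a limit in $(0,\infty)$.

**Assumption 2.** The snapshots are independent with law $\mathcal{CN}(0,R)$, and $\sup_M\|R\|<\infty$.

Let $\omega(z)$ be the solution of $z=\omega(1-N^{-1}\operatorname{tr}[R(R-\omega I)^{-1}])$ that maps the upper half-plane into itself, continued analytically. Define
$$T(z)=(R-\omega(z)I)^{-1},\quad \bar Q(z)=\frac{\omega(z)}zT(z),\quad s(z)=-\frac1{\omega(z)},\quad \Omega(z_1,z_2)=\frac1N\operatorname{tr}[R^2T(z_1)T(z_2)].$$
The function $s$ and the eigenvalues of $\bar Q$ are Stieltjes transforms of probability measures. These measures are carried by $\{0\}$ and by the eigenvalue clusters $[x_1^-,x_1^+],[x_2^-,x_2^+],\dots$ described in [1].

**Assumption 3.** We have $0<\inf K_1/M\le\sup K_1/M<1$ and $\inf\gamma_1>0$. Only $\gamma_1$ is associated with the first cluster, and $\sup x_1^++\epsilon_0<\varrho<\inf x_2^--\epsilon_0$ for fixed $\varrho$ and $\epsilon_0\in(0,1)$.

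In particular, $K$ is proportional to $M$. Constants may depend on the sequence $N(M)$ and on the sequence of spectra of $R$, but on nothing else.

Let $\mathcal C$ be the clockwise rectangle with corners $-1\pm\mathrm j$ and $\varrho\pm\mathrm j$, and let $\mathcal U$ be its $\epsilon_0/4$-neighborhood. The Stieltjes representations and the identities $\omega/z=1+N^{-1}\operatorname{tr}[R\bar Q]$ and $\Omega(z,z^*)=1-\operatorname{Im}z/\operatorname{Im}\omega$ give, on $\mathcal U$,
$$|\omega|\asymp1,\qquad \|T\|\le C,\qquad |\Omega|\le1-c;\tag{1}$$
see also [1, Lemma 1].

By exact separation [14], applied along subsequences on which the spectral distribution of $R$ converges, $\hat\lambda_{K_1}<\varrho-3\epsilon_0/4$ and $\hat\lambda_{K_1+1}>\varrho+3\epsilon_0/4$ with probability tending to one. Each $\hat\lambda_m^{1/2}$ is a $C\varepsilon$-Lipschitz function of standard Gaussian variables. Gaussian concentration therefore shows that, for a large constant $\lambda_+$, the event
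$$\mathcal E_0=\{\hat\lambda_{K_1}<\varrho-\epsilon_0/2,\ \ \hat\lambda_{K_1+1}>\varrho+\epsilon_0/2,\ \ \hat\lambda_M<\lambda_+\}$$
fails with negligible probability.

## IV. MUSIC and g-MUSIC Cost Functions

Both cost functions have the form $\hat\eta(\theta)=\mathbf a(\theta)^H\hat\Phi\,\mathbf a(\theta)$ with $\hat\Phi=\sum_m\phi(m)\hat e_m\hat e_m^H$. For MUSIC, $\phi(m)$ is one if $m\le K_1$ and zero otherwise. For g-MUSIC,
$$\phi(m)=\begin{cases}1+\sum_{k>K_1}w_{mk},&m\le K_1,\\ -\sum_{k\le K_1}w_{mk},&m>K_1,\end{cases}\qquad w_{mk}=\frac{\hat\lambda_m(\hat\lambda_k-\hat\mu_k)}{(\hat\lambda_m-\hat\lambda_k)(\hat\lambda_m-\hat\mu_k)}.\tag{2}$$
The $\hat\mu_k$ are the ordered eigenvalues of $\operatorname{diag}(\hat\lambda)-N^{-1}\sqrt{\hat\lambda}\sqrt{\hat\lambda}^{\,T}$, and they interlace with the $\hat\lambda_k$.

Put $\bar h=1$ for MUSIC and $\bar h=z\omega'/\omega=-zs'/s$ for g-MUSIC. The deterministic equivalent is $\bar\eta(\theta)=\mathbf a(\theta)^H\bar\Phi\,\mathbf a(\theta)$, where $\bar\Phi=\frac1{2\pi\mathrm j}\oint_{\mathcal C}\bar h\bar Q\,dz$. Writing $\omega_i=\omega(z_i)$, let
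$$\xi(r,k)=\frac{\gamma_r\gamma_k}{(2\pi\mathrm j)^2}\oint_{\mathcal C}\oint_{\mathcal C}\frac1{1-\Omega(z_1,z_2)}\prod_{i=1}^2\frac{\bar h(z_i)\,\omega_i\,dz_i}{z_i(\gamma_r-\omega_i)(\gamma_k-\omega_i)},$$
$$\Gamma(B,B')=\sum_{r,k}\xi(r,k)\operatorname{tr}[B\Pi_rB'\Pi_k].$$
Fix directions with steering vectors $\mathbf a_1,\dots,\mathbf a_L$, and let $\hat{\boldsymbol\eta},\bar{\boldsymbol\eta}\in\mathbb R^L$ collect the corresponding values. The asymptotic covariance in [1, Theorem 3] is the matrix $\boldsymbol\Gamma$ with entries $\Gamma(\mathbf a_p\mathbf a_p^H,\mathbf a_q\mathbf a_q^H)$.

**Lemma 1.** Under Assumptions 1–3, $\xi(r,k)\asymp1$ for both methods. Hence $\Gamma(B,B)\asymp|B|^2$ for Hermitian $B$.

*Proof.* See Appendix A. ∎

## V. Main Result: Distance of the Cost Functions from the Gaussian Law

For either method, define
$$\mathcal D=d_{\rm TV}\Big(\sqrt N(\hat{\boldsymbol\eta}-\bar{\boldsymbol\eta}),\ \mathcal N(0,\boldsymbol\Gamma)\Big).$$
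The matrix $\boldsymbol\Gamma$ may be singular.

**Theorem 1.** Under Assumptions 1–3, for every array of period $d$, every $L\ge1$ and any $L$ deterministic directions,
$$\mathcal D\le C\sqrt{\frac{L\min\{d,\sqrt L\}}N}.$$

**Theorem 2.** There are absolute constants $\kappa,c>0$ with the following property. Let $N=4M$, $K=\lfloor\kappa M\rfloor$, and let $d\le M/2$ divide $M$. There exist a linear array of period $d$ and $K$ uncorrelated sources with orthonormal steering vectors and power 24, in noise of power one, such that Assumptions 1–3 hold and:

(a) For each $L$ with $\max\{3,d^2\}\le L\le Md/2$, there are $L$ directions for which both methods satisfy
$$\mathcal D\ge c\min\{1,\sqrt{Ld/N}\}.$$

(b) If in addition $Ld/N\to\infty$, the infimum of the total variation distance between $\hat{\boldsymbol\eta}$ and all Gaussian laws tends to one.

**Corollary 1.** Take $N$ and the spectrum of $R$ as in Theorem 2. Let $d\le M$ be powers of two and let $L\ge3$. The supremum over arrays of period $d$, source configurations with this spectrum, and directions satisfies
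$$\sup\mathcal D\asymp\min\Big\{1,\sqrt{L\min\{d,\sqrt L\}/N}\Big\}.$$
It tends to zero if and only if $L=o(\max\{N/d,\,N^{2/3}\})$.

*Proof.* Adding directions cannot decrease $\mathcal D$, so we may assume $L\le M/2$. Apply Theorem 2 with period equal to the largest power of two not exceeding $\min\{d,\sqrt L\}$. Theorem 1 gives the reverse inequality. ∎

*Remark.* Assumption 4 of [1] requires $\sum_{m\ge2}\lambda_{\min}^2\big((\mathbf a_p^H\Pi_m\mathbf a_q)_{p,q}\big)$ to stay bounded away from zero. This sum vanishes whenever every signal eigenvalue has multiplicity less than $L$. Theorem 1 covers that case, as well as arbitrarily close test directions.

### A. Probability of Resolution

Any resolution criterion based on $L$ values of the cost function is a Borel subset of $\mathbb R^L$. Under Assumptions 1–3, its probability differs from the Gaussian prediction by at most $\mathcal D$. The mid-angle prediction of [1] therefore has error $O(N^{-1/2})$. On a ULA, the predicted probability that $q$ pairs of sources all pass the mid-angle test has error $O(\sqrt{q/N})$. Theorem 2 concerns the worst event, and does not assert that a particular criterion is mispredicted.

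## VI. Proof of Theorem 1

We replace $\hat\Phi$ by a smooth function of the data and reduce its distance from the Gaussian law to two tensor norms. The first is bounded for all arrays, and the second depends on the period.

### A. Derivatives of Matrix Functions

Write $Y=R^{1/2}X$, and collect the real and imaginary parts of $\sqrt2X$ in a standard Gaussian vector $x\in\mathbb R^n$. Let $D^k$ denote the tensor of $k$th derivatives in $x$. With $x'$ an independent copy of $x$, Gaussian interpolation [11] gives
$$\operatorname{Cov}(f,g)=\mathbb E\langle\mathcal Mf,\nabla g\rangle,\qquad \mathcal Mf(x)=\int_0^1\mathbb E_{x'}\nabla f\big(tx+\sqrt{1-t^2}\,x'\big)\,dt.\tag{3}$$

Define
$$H(x)=\varepsilon\begin{pmatrix}0&Y\\Y^H&0\end{pmatrix},\qquad P_1=\operatorname{diag}(R,0),\qquad P_2=\operatorname{diag}(0,I_N),$$
and pad $M\times M$ matrices with zeros. The map $H$ is linear and $|H(v)|\le C\varepsilon|v|$. Let $H_\alpha$ be its values on the coordinate vectors. The second moments of $Y$ give
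$$\sum_\alpha\operatorname{tr}[AH_\alpha]\operatorname{tr}[A'H_\alpha]=\varepsilon^2\big(\operatorname{tr}[AP_1A'P_2]+\operatorname{tr}[AP_2A'P_1]\big),\tag{4}$$
$$\sum_\alpha\operatorname{tr}[AH_\alpha A'H_\alpha]=\varepsilon^2\big(\operatorname{tr}[AP_1]\operatorname{tr}[A'P_2]+\operatorname{tr}[AP_2]\operatorname{tr}[A'P_1]\big).\tag{5}$$

A *word* is a product of boundedly many factors. Each factor is a deterministic matrix of bounded spectral norm or a unitary matrix $\exp(\mathrm j\nu H(tx+x_0))$, with $\nu\in\mathbb R$, $t\in[0,1]$ and $x_0\in\mathbb R^n$. A *mixture* is an integral over these parameters against a complex measure whose total variation has bounded moments of each order in the $\nu$'s.

If $f$ is smooth and compactly supported, $f(\hat R)$ is the upper left block of $f(H^2)$. By Fourier inversion it is a mixture of words. Duhamel's formula
$$De^{\mathrm j\nu H}[v]=\mathrm j\nu\int_0^1e^{\mathrm j\nu uH}H(v)e^{\mathrm j\nu(1-u)H}du$$
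shows that differentiating a mixture gives a mixture in which $H(v)$ is inserted between two words.

**Lemma 2.** Let $W$ be a mixture of words and $g=\sqrt N\operatorname{tr}[BW]$. For $k\ge1$, $0\le p\le k$ and unit vectors $v_1,\dots,v_p$,
$$|D^kg[v_1,\dots,v_p,\,\cdot\,]|\le C_k\,\varepsilon^{\min\{p,k-1\}}|B|.\tag{6}$$

*Proof.* The multilinear form $\operatorname{tr}[A_1H_1\cdots A_qH_q]$ in the matrices $H_i$ has Euclidean norm $\prod_i|A_i|$. Hence
$$\big|\operatorname{tr}[A_1H(\cdot)\cdots A_qH(\cdot)]\big|\le(C\varepsilon)^q\prod_i|A_i|.\tag{7}$$
For $p<k$, apply this to the $q=k-p$ open arguments. The factor containing $B$ has norm at most $C|B|$, and the others have norm at most $C\sqrt N$. Each inserted $H(v_i)$ contributes a further factor $C\varepsilon$. The total is $C\sqrt N\varepsilon^qN^{(q-1)/2}\varepsilon^p|B|=C\varepsilon^p|B|$. The case $p=k$ follows from $p=k-1$. ∎

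In particular, $\operatorname{tr}[BW]$ is $C\varepsilon|B|$-Lipschitz, and the derivatives of $N^{-1}\operatorname{tr}W$ have norm $O(\varepsilon^2)$.

### B. A Smooth Version of the Cost Functions

Choose a smooth, compactly supported function $\chi_0$ that equals one on $[0,\lambda_+]\setminus(\varrho-\epsilon_0/2,\varrho+\epsilon_0/2)$ and vanishes within $\epsilon_0/3$ of $-1$ and of $\varrho$. For $z\in\mathcal U$, let $Q_z$ be the function $\chi_0(\lambda)/(\lambda-z)$ applied to $\hat R$. On $\mathcal E_0$ it is the resolvent. Put
$$\sigma(z)=N^{-1}\operatorname{tr}Q_z-(1-M/N)/z.$$

An *$L$-space* is a real space of Hermitian $M\times M$ matrices that has dimension $\ell\le L$ and whose members have rank at most $L$. In such a space choose a basis $B_1,\dots,B_\ell$ that is orthonormal for $\Gamma$ and orthogonal for the trace inner product. Lemma 1 gives $|B_i|\asymp1$. The rank condition gives
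$$\big|(\operatorname{tr}[B_iA])_{i\le\ell}\big|\le C\sqrt L\,\|A\|.\tag{8}$$
Define
$$S=\sum_iB_i^2,\qquad G_i=\frac{\sqrt N}{2\pi\mathrm j}\oint_{\mathcal C}\bar h(z)\operatorname{tr}[B_i(Q_z-\mathbb EQ_z)]\,dz.$$

**Lemma 3.** Uniformly on compact subsets of $\mathcal U$, we have $|\mathbb EQ_z-\bar Q(z)|\le C\varepsilon^3$ and $|\mathbb E\sigma(z)-s(z)|\le C\varepsilon^4$. If $L\le N$, then $|\operatorname{Cov}G-I|\le C\sqrt L\,\varepsilon$.

*Proof.* See Appendix B. ∎

Let $e_z=(\sigma-s,\sigma'-s')(z)$. Fix a smooth function $\chi_1$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Set $\vartheta_z=0$ for MUSIC and
$$\vartheta_z=\chi_1(|e_z|/\varepsilon)\big(-z\sigma'(z)/\sigma(z)-\bar h(z)\big)$$
for g-MUSIC. Then define
$$\tilde\Phi=\frac1{2\pi\mathrm j}\oint_{\mathcal C}(\bar h(z)+\vartheta_z)Q_z\,dz,\qquad F_i=\sqrt N\operatorname{tr}[B_i(\tilde\Phi-\bar\Phi)],\qquad \Delta=F-G.$$
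The matrix $\tilde\Phi$ is Hermitian, has bounded spectral norm, and is equivariant under unitary conjugation of $\hat R$.

By Lemmas 2 and 3 and Cauchy's estimate, $|D^ke_z|\le C_k\varepsilon^2$ for $k\ge1$ and $|\mathbb Ee_z|\le C\varepsilon^4$. Also, $e_z$ is $C$-Lipschitz in $z$. Gaussian concentration on a net of $\mathcal C$ shows that $\mathcal E=\mathcal E_0\cap\{\sup_{\mathcal C}|e_z|\le\varepsilon\}$ fails with negligible probability.

On $\mathcal E$ we have $\tilde\Phi=\hat\Phi$. For MUSIC this is Cauchy's formula. For g-MUSIC we have $-z\sigma(z)=\prod_k(z-\hat\mu_k)/(z-\hat\lambda_k)$, and $\sigma(\varrho)<0$ forces $\hat\mu_{K_1+1}>\varrho$. The contour thus encloses exactly the $\hat\lambda_k$ and $\hat\mu_k$ with $k\le K_1$, and the residues give (2), as in [3].

It remains to bound $\Delta$. As a function of $e_z$, the $q$th derivative of $\vartheta_z$ is $O(\varepsilon^{1-q})$. Consequently $|\vartheta_z|\le C\varepsilon$, $\|\vartheta_z\|_2\le C\varepsilon^2$, and $|D^k\vartheta_z|\le C_k\varepsilon^2$ for $k\ge1$. By (8) and (6), the vector $(\sqrt N\operatorname{tr}[B_iQ_z])_i$ has norm $O(\sqrt{NL})$, and its derivatives have norm $O(\sqrt L)$. The product rule and Lemma 3 now give, for $L\le N$,
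$$\|\Delta\|_2+\sum_{k=1}^4\sup_x|D^k\Delta|+|\operatorname{Cov}G-I|\le C\sqrt L\,\varepsilon.\tag{9}$$

### C. Fluctuations in Growing Dimension

Let $Z\sim\mathcal N(0,I_\ell)$ be independent of $x$. Define
$$F_t=e^{-t}F+\sqrt{1-e^{-2t}}\,Z,\qquad \|f\|_*=\sup_{0\le t\le\infty}\|f(F_t)\|_2,$$
$$\tau_{ij}=\langle\mathcal MG_i,\nabla G_j\rangle,\qquad \rho_{ijk}=\langle\mathcal M\tau_{ij},\nabla G_k\rangle.$$

**Lemma 4.** There is $c_0\in(0,1)$ such that, for $L\le c_0N$ and every continuous $f$ of polynomial growth,
$$|\mathbb Ef(F)-\mathbb Ef(Z)|\le C\Big(\sqrt L\,\varepsilon+\min\big\{\sup_x(|D\tau|+|D^2\tau|),\ \sup_x|\rho|+L^{3/2}\varepsilon^2\big\}\Big)\|f\|_*.$$

*Proof.* See Appendix C. ∎

**Proposition 1.** For every $L$-space with $L\le c_0N$, the map $F$ is $C$-Lipschitz, and for $f$ as in Lemma 4,
$$|\mathbb Ef(F)-\mathbb Ef(Z)|\le C\varepsilon\min\{L^{3/4},\ \sqrt L+|S|\}\,\|f\|_*.\tag{10}$$

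*Proof.* The Lipschitz bound follows from (6) and (9).

By (4), $\tau_{ij}$ is a mixture of terms $\operatorname{tr}[B_iAB_jA']$, where $A,A'$ are words. Neither the words nor the mixing measure depend on $i,j$. A second use of (4) shows that $\rho_{ijk}/\varepsilon$ is a mixture of terms $\operatorname{tr}[B_iA_1B_jA_2B_kA_3]$, possibly with $i$ and $j$ interchanged.

Put $\mathcal B=\sum_iB_i\otimes B_i^*$, where $*$ denotes entrywise conjugation. Then $|\mathcal B|^2=\sum_{i,j}|\operatorname{tr}[B_iB_j]|^2\le CL$, and
$$\sum_{i,j,k}\big|\operatorname{tr}[B_iA_1B_jA_2B_kA_3]\big|^2=\operatorname{tr}\prod_{q=1}^3\big(\mathcal B\,(A_q\otimes A_q^*)\big)\le C|\mathcal B|^3\le CL^{3/2}.$$
This is a matrix form of the classical bound on the number of triangles in a graph with $L$ edges. It gives $|\rho|\le CL^{3/4}\varepsilon$. If $L^{3/4}\varepsilon\le1$, Lemma 4 yields the first bound in (10). Otherwise that bound is trivial.

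Next, differentiate $\operatorname{tr}[B_iAB_jA']$ once or twice and apply (7). If all derivatives fall on $A'$, the norm is at most $C\varepsilon|B_iAB_j|$, and
$$\sum_{i,j}|B_iAB_j|^2=\operatorname{tr}[SASA^H]\le C|S|^2.$$
The same holds if they all fall on $A$. If one falls on each word, the norm is at most $C\varepsilon^2$ for each pair $(i,j)$. Thus $|D\tau|+|D^2\tau|\le C(\varepsilon|S|+L\varepsilon^2)$, which yields the second bound. ∎

### D. The Role of the Period

**Lemma 5.** If every member of the $L$-space is block Toeplitz with $d\times d$ blocks, then $|S|^2\le CLd$.

*Proof.* Let $\Theta_k$ be the $M_d\times M_d$ matrix with ones at the positions $(i+k,i)$, and put $n_k=M_d-|k|$. We first show that every $M_d\times M_d$ matrix $A$ satisfies
$$\sum_{|k|,|l|<M_d}\frac{|\operatorname{tr}[\Theta_k^TA\Theta_l]|^2}{n_kn_l}\le9|A|^2.\tag{11}$$
Fix $k-l\ge0$; negative differences are symmetric. The trace is a sum of consecutive entries of one diagonal $a$ of $A$, whose length is $q=M_d-(k-l)$. There are three cases.

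- If $l\ge0$, it sums the last $n_k\le n_l$ entries. By Hardy's inequality $\sum_r|r^{-1}\sum_{i\le r}a_i|^2\le4|a|^2$, these terms contribute at most $4|a|^2$.
- If $k\le0$, it sums the first $n_l\le n_k$ entries. These terms also contribute at most $4|a|^2$.
- If $l<0<k$, it sums all $q$ entries, and $n_k,n_l>q$. These terms contribute at most $\frac12q|a|^2\sum(n_k^{-2}+n_l^{-2})\le|a|^2$.

Summing over the diagonals proves (11).

Now let $A$ be $M\times M$, and let $\mathcal A$ be the compression of $B\mapsto AB$ to the block Toeplitz matrices. In the orthonormal basis $n_k^{-1/2}\Theta_k\otimes e_ae_b^T$, the entries of $\mathcal A$ are
$$\delta_{bb'}(n_kn_l)^{-1/2}\operatorname{tr}[\Theta_k^TA^{aa'}\Theta_l],\qquad\text{where }A=\sum_{a,a'} A^{aa'}\otimes e_ae_{a'}^T.$$
By (11), $|\mathcal A|^2\le9d|A|^2$. Taking $A=S$ gives
$$|S|^2=\sum_i\langle B_i,\mathcal AB_i\rangle\le C\sqrt L\,|\mathcal A|\le C\sqrt{Ld}\,|S|.\qquad∎$$

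We can now prove Theorem 1. It is trivial if $L>c_0N$. Otherwise, the real span of the matrices $\mathbf a_l\mathbf a_l^H$ is an $L$-space of block Toeplitz matrices. Write $\mathbf a_l\mathbf a_l^H=\sum_i\Lambda_{li}B_i$. Then $\boldsymbol\Gamma=\Lambda\Lambda^T$, and $\sqrt N(\hat{\boldsymbol\eta}-\bar{\boldsymbol\eta})=\Lambda F$ on $\mathcal E$. Apply (10) and Lemma 5 to all continuous $f$ with $|f|\le1$. ∎

## VII. Proof of Theorem 2

We choose test directions in the noise subspace, where the law of $\hat\Phi$ is unitarily invariant. A cubic statistic then accumulates the skewness of many coordinates.

Here $R=\Pi_1+25\Pi_2$ and $N=4M$. For $\omega\in[2,5]$ we have $N^{-1}\operatorname{tr}[R^2(R-\omega I)^{-2}]\le25/64$. The map $\omega\mapsto z$ therefore has slope at least $1/2$ on this interval and sends it into the gap between the two clusters. The endpoints of its image converge as $M\to\infty$, so Assumption 3 holds.

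### A. The Array and the Directions

Sensor positions are measured in half wavelengths. Directions are labeled by $\nu=\frac12\sin\theta$ modulo one.

**Case $d\le2$.** Use the ULA, whose steering vectors at $\nu=l/M$ are orthonormal. Assign $K$ of them to the sources and $L'=\min\{L,\lfloor M/2\rfloor,\lfloor c_0N\rfloor\}$ others to the test directions. Let $\mathcal V$ consist of the traceless real combinations of the $L'$ test projectors, and set $d'=1$.

**Case $d\ge3$.** Choose a prime $p\in[d,2d]$. Following the construction of Erdős and Turán [15], put
$$g_a=a+2d\,(a^2\bmod p)<4d^2,\qquad 0\le a<d.$$
The differences $g_a-g_b$ with $a\ne b$ are nonzero and distinct modulo $8d^2$. Indeed, two such differences that are congruent are equal. Reduction modulo $2d$ then gives $a-b=a'-b'$. Hence $a^2-b^2\equiv a'^2-b'^2$ and $a+b\equiv a'+b'$ modulo $p$, so that $a=a'$.

Place the sensors at $g_a+8d^2k$ for $0\le k<M_d$. The steering vector is $\mathbf c(8d^2\nu)\otimes\mathbf b(\nu)$, where $\mathbf b(\nu)=d^{-1/2}(e^{2\pi\mathrm j\nu g_a})_a$. For $0\le r<M_d$, let *group $r$* consist of the directions
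$$\nu=\frac{l+r/M_d}{8d^2},\qquad 0\le l<8d^2.$$
Different groups have orthogonal steering vectors, because the vectors $\mathbf c(r/M_d)$ are orthonormal. Within a group, the $d$ directions with $8d\mid l$ have orthonormal steering vectors, because $g_a\equiv a\pmod d$. Choose the sources among these directions in the groups with $r\ge M_d/2$. At least $M/3$ are available.

Since the differences are distinct,
$$\sum_l\cos\Big(\frac{2\pi l(g_a-g_b)}{8d^2}\Big)\,\mathbf b\Big(\frac l{8d^2}\Big)\mathbf b\Big(\frac l{8d^2}\Big)^H=4d\,(e_ae_b^T+e_be_a^T)\qquad(a\ne b).$$
Changing $r$ conjugates these matrices by a diagonal unitary matrix. The real span of the projectors of each group thus contains, in a suitable orthonormal basis, all real symmetric $d\times d$ matrices with zero diagonal. That span has dimension at most $d^2$, so at most $d^2$ directions generate it. Take such directions from each of the first $\lfloor L/d^2\rfloor\le M_d/2$ groups.

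Let $\mathcal V$ be the direct sum of these zero-diagonal spaces over $J$ of the groups, each restricted to a principal block of size $d'$, and put $L'=Jd'^2$. We take $J=\lfloor L/d^2\rfloor$ and $d'=d$ if this gives $L'\le c_0N$. Otherwise we decrease $J$, and then $d'$ if necessary, until $c_0N/4\le L'\le c_0N$.

In both cases, add arbitrary directions to reach a total of $L$. The space $\mathcal V$ is an $L'$-space of traceless matrices supported in the noise subspace. Its vector $F$ coincides on $\mathcal E$ with a fixed affine image of $\hat{\boldsymbol\eta}$. It therefore suffices to prove the lower bounds for $F$.

On $\mathcal V$, the form $\Gamma$ is $\xi(1,1)$ times the trace inner product. Define the symmetric tensor $t_{ijk}=\operatorname{Re}\operatorname{tr}[B_iB_jB_k]$. A direct count gives
$$\xi(1,1)^3|t|^2=\begin{cases}\sum_{a,b}(\delta_{ab}-1/L')^3=(L'-1)(L'-2)/L',&d\le2,\\ Jd'(d'-1)(d'-2)/8,&d\ge3.\end{cases}$$
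The matrix $\xi(1,1)S$ is the projector onto the support of $\mathcal V$, multiplied by $1-1/L'$ or by $(d'-1)/2$, respectively. Hence
$$|t|^2\asymp L'd'\asymp L'+|S|^2,\qquad \sum_it_{iik}=\operatorname{tr}[SB_k]=0.\tag{12}$$

### B. Skewness in the Noise Subspace

Let $\Xi$ be the compression of $I-\tilde\Phi$ to the range of $\Pi_1$, and let $\Xi_0$ be its traceless part.

**Lemma 6.** For a sufficiently small absolute constant $\kappa>0$, both methods satisfy $\mathbb E\operatorname{tr}\Xi_0^3\asymp M$.

*Proof.* The upper bound holds because $\|\tilde\Phi\|\le C$. For the lower bound we work on the event $\mathcal E'$ on which $\mathcal E$ holds and the spectrum of $XX^H/N$ lies in $[1/5,5/2]$. Its complement contributes negligibly. Apart from such negligible terms, the constants in this proof do not depend on $\kappa\le1/16$.

On $\mathcal E'$, the noise eigenvalues of $\hat R$ are at most $5/2$ and the signal eigenvalues lie in $[5,63]$. Ky Fan's maximum principle and the trace of the matrix defining the $\hat\mu_k$ give
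$$\sum_{k>K_1}(\hat\lambda_k-\hat\mu_k)\le\frac1N\sum_{k>K_1}\hat\lambda_k\le16\kappa,\qquad \sum_k(\hat\lambda_k-\hat\mu_k)\le16.$$
Thus $\hat\mu_k\ge4$ for $k>K_1$. By (2), $|\phi(m)-1|\le C\kappa$ for $m\le K_1$, and $-C\le\phi(m)\le0$ for $m>K_1$. The MUSIC weights satisfy the same bounds.

Let $\Xi_1$ be the compression of $\sum_{m>K_1}(1-\phi(m))\hat e_m\hat e_m^H$. It is positive semidefinite, with rank at most $K$ and bounded spectral norm. Moreover $\|\Xi_0-\Xi_1\|\le C\kappa$. Therefore
$$\operatorname{tr}\Xi_0^3\ge\operatorname{tr}\Xi_1^3-C\kappa^2M\ge(\operatorname{tr}\Xi_1)^3/K^2-C\kappa^2M.$$

Let $\hat\Pi$ be the sample signal projector, so that $\operatorname{tr}\Xi_1\ge|\Pi_1\hat\Pi|^2$. We have
$$\Pi_1\hat R\Pi_2=\Pi_1\hat\Pi\hat R\Pi_2+\Pi_1\hat R(I-\hat\Pi)\Pi_2.$$
Since $\hat\Pi$ and $\Pi_2$ have equal rank, $|(I-\hat\Pi)\Pi_2|=|\Pi_1\hat\Pi|$. It follows that $|\Pi_1\hat R\Pi_2|\le126\,|\Pi_1\hat\Pi|$. Finally, $\mathbb E|\Pi_1\hat R\Pi_2|^2=25K_1K/N\ge K$. Hence $\mathbb E[1_{\mathcal E'}\operatorname{tr}\Xi_1]\ge cK$, and Jensen's inequality gives $\mathbb E\operatorname{tr}\Xi_0^3\ge(c\kappa-C\kappa^2)M$. ∎

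Fix this $\kappa$. We have $F_i=-\sqrt N\operatorname{tr}[B_i\Xi_0]$, and the law of $\Xi_0$ is unitarily invariant. Thus $\mathbb EF=0$ and $\operatorname{Cov}F=\varsigma^2I$ for some $\varsigma\le C$. For traceless Hermitian $B$, only three-cycles contribute to the Weingarten formula [16], which gives
$$\mathbb E(\operatorname{tr}[B\Xi_0])^3=\frac{2K_1\operatorname{tr}[B^3]\;\mathbb E\operatorname{tr}\Xi_0^3}{(K_1^2-1)(K_1^2-4)}.$$
By polarization and Lemma 6, $\mathbb E[F_iF_jF_k]=-b_M\varepsilon\,t_{ijk}$ with $b_M\asymp1$.

### C. The Cubic Test

Define $P(y)=-|t|^{-1}\sum t_{ijk}y_iy_jy_k$. Then $\mathbb EP(Z)=0$, whereas
$$\zeta:=\mathbb EP(F)\asymp\sqrt{L'd'/N},\qquad \zeta^2\ge c\min\{Ld/N,\ d,\ \sqrt N\}.\tag{13}$$

By (12), $\mathbb E\nabla P(F_t)=0$ and $\mathbb E\nabla^2P(F_t)=0$, while $|\nabla^3P|=6$. The vector $F_t$ is a $C$-Lipschitz function of Gaussian variables. As in [17], apply the dimension-free Gaussian inequality $\|g-\mathbb Eg\|_4\le C\|Dg\|_4$ successively to $\nabla^2P(F_t)$, $\nabla P(F_t)$ and $P(F_t)$. This gives
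$$\|P(F_t)-e^{-3t}\zeta\|_4\le C\qquad(0\le t\le\infty).\tag{14}$$

*Proof of (a).* If $\zeta$ exceeds a large constant, (14) and Chebyshev's inequality give $d_{\rm TV}(F,Z)\ge1/2$. Otherwise, let $P_u$ be $P$ clipped to $[-u,u]$. Since $|P-P_u|\le P^2/u$, (14) gives $\|P-P_u\|_*\le C/u$. Apply (10) to $P-P_u$ and use (12) to obtain
$$\zeta\le2u\,d_{\rm TV}(F,Z)+C\zeta/u.$$
Taking $u=2C$ yields $d_{\rm TV}(F,Z)\ge c\zeta$. Together with (13), this proves (a).

*Proof of (b).* Since $Ld/N\le d^2/8$, (13) gives $\zeta\to\infty$. Suppose that, along a subsequence, $Z'\sim\mathcal N(m',\Sigma')$ satisfies $d_{\rm TV}(F,Z')\le1-\delta$ for a fixed $\delta>0$.

Let $q$ be a polynomial of degree at most three with $\|q(F)\|_2\le C$. Chebyshev's inequality gives $\Pr(|q(Z')|\le C_\delta)\ge\delta/2$. The Carbery–Wright inequality [18],
$$\Pr\big(|q(Z')|<u\|q(Z')\|_2\big)\le Cu^{1/3},$$
then bounds $\|q(Z')\|_2$ in terms of $\delta$ alone.

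Apply this to $w^Ty$ with $|w|=1$, to $\langle A,yy^T-\varsigma^2I\rangle$ with $|A|=1$, and to $P-\zeta$. These qualify by the Poincaré inequality and (14). We find that $|m'|$, $|\Sigma'-\varsigma^2I|$ and $|\mathbb EP(Z')-\zeta|$ are bounded. By (12), however,
$$\mathbb EP(Z')=-|t|^{-1}\big\langle t,\ m'^{\otimes3}+3m'\otimes(\Sigma'-\varsigma^2I)\big\rangle$$
is bounded as well. This contradicts $\zeta\to\infty$. ∎

## VIII. Conclusion

Under Assumptions 1–3, the Gaussian description of MUSIC and g-MUSIC in [1] extends in total variation to $o(\max\{N/d,N^{2/3}\})$ directions on every array of period $d$. Linear arrays attain this limit, and in those examples no change of mean or covariance repairs the approximation beyond it. Like the CLT of [1], the results require a number of sources proportional to the array size. They do not cover fixed $K$.

## Appendix A. Bounds on the Covariance Weights

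The upper bound in Lemma 1 follows from (1). For the lower bound, expand $(1-\Omega)^{-1}$ as in [1]:
$$\xi(r,k)=\gamma_r\gamma_k\sum_{q\ge0}\sum_{m_1,\dots,m_q}\Big(\prod_i\frac{K_{m_i}\gamma_{m_i}^2}N\Big)\mathcal I(r,k,m_1,\dots,m_q)^2,$$
$$\mathcal I(m_1,\dots,m_q)=\frac1{2\pi\mathrm j}\oint_{\mathcal C}\frac{\bar h\,\omega\,dz}{z\prod_i(\gamma_{m_i}-\omega)}\in\mathbb R.$$
All terms are nonnegative. Write $z=\omega\prod_m(\omega-\mu_m)/(\omega-\gamma_m)$, where $\mu_1<\gamma_1<\mu_2<\gamma_2<\cdots$. Among these points, the curve $\omega(\mathcal C)$ encloses only $\mu_1$ and $\gamma_1$ [1, Appendix A]. Put $d_m=\gamma_m-\gamma_1$.

For g-MUSIC and $r,k\ge2$, residues in $\omega$ give
$$|\mathcal I(1,k)|=d_k^{-1},\qquad |\mathcal I(r,k,1)|=(d_rd_k)^{-1},\qquad |\mathcal I(1,1,k)|=d_k^{-2}.$$
Since $K_1/N$ and $K/N$ are bounded below, these terms bound every $\xi(r,k)$ from below.

For MUSIC, the residues outside $\omega(\mathcal C)$ give
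$$\mathcal I(1,1)=\sum_{m\ge2}\Big(\frac{\mu_m}{(\mu_m-\gamma_1)^2}-\frac{\gamma_m}{(\gamma_m-\gamma_1)^2}\Big)\ge\|R\|^{-2}\sum_{m\ge2}(\gamma_m-\mu_m).$$
Expansion at infinity gives $\sum_m(\gamma_m-\mu_m)=N^{-1}\operatorname{tr}R$. The residues inside give
$$\gamma_1-\mu_1=\frac1{2\pi\mathrm j}\oint_{\mathcal C}\frac\omega z\,dz=\frac1N\operatorname{tr}[R\bar\Phi].$$
The Stieltjes representation shows that $0\preceq\bar\Phi\preceq I$, and $\operatorname{tr}\bar\Phi=K_1$ by the weights in [1, Theorem 1]. Thus
$$\sum_{m\ge2}(\gamma_m-\mu_m)=N^{-1}\operatorname{tr}[R(I-\bar\Phi)]\ge\gamma_1K/N,$$
and $\mathcal I(1,1)\ge c$. For all $r,k$,
$$\mathcal I(1,1)=\mathcal I(r,k)+(d_r+d_k)\,\mathcal I(r,k,1)+d_rd_k\,\mathcal I(r,k,1,1).$$
One of the three integrals on the right is therefore bounded away from zero, so $\xi(r,k)\ge c$. ∎

## Appendix B. Determination of the Mean and the Covariance

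Subscripts 1 and 2 indicate evaluation at $z_1$ and $z_2$. Put
$$W=Q_1RQ_2,\qquad \alpha=N^{-1}\operatorname{tr}[RQ],\qquad \beta=N^{-1}\operatorname{tr}[RW].$$
By Lemma 2, $\alpha$ and $\beta$ have standard deviation $O(\varepsilon^2)$.

For a snapshot $y$ we have $\mathbb E[y_ag]=\sum_bR_{ab}\mathbb E[\partial g/\partial y_b^*]$. On the open set $\mathcal E_0$ we have $\partial Q/\partial y_b^*=-N^{-1}Qye_b^TQ$ and $Q\hat R=I+zQ$. Off $\mathcal E_0$, all terms are polynomially bounded in $N$ and $|x|$. Let $\Psi$ be $\operatorname{tr}[BQ_2]$ plus a constant. Up to negligible errors, integration by parts gives
$$\mathbb E[(1+\alpha_1)(I+z_1Q_1)\Psi]=\mathbb E[Q_1\Psi]R-\varepsilon^2\,\mathbb E[WB(I+z_2Q_2)],\tag{15}$$
$$\mathbb E[(1+\alpha_2)(Q_1R+z_2W)]=\mathbb E[W]R-\mathbb E[\beta(I+z_1Q_1)].\tag{16}$$

*The mean of $Q$.* Take $\Psi=1$ and put $\tilde\omega=z(1+\mathbb E\alpha)$. Since $|\operatorname{Cov}(\alpha,\operatorname{tr}[BQ])|\le C\varepsilon^3|B|$, (15) gives
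$$\big|\mathbb E[Q](R-\tilde\omega I)-(\tilde\omega/z)I\big|\le C\varepsilon^3.$$
Taking the normalized trace shows that $-\tilde\omega\,\mathbb E\sigma=1+O(\varepsilon^4)$. We know that $\mathbb E\sigma-s\to0$ at nonreal points [13], and Vitali's theorem makes this convergence locally uniform in $\mathcal U$. Hence $\tilde\omega-\omega\to0$, the matrix $\tilde T=(R-\tilde\omega I)^{-1}$ is bounded, and $|\mathbb EQ-(\tilde\omega/z)\tilde T|\le C\varepsilon^3$.

Multiply the last difference by $R$, take the normalized trace and subtract the equation for $\omega$. The result is
$$(\tilde\omega-\omega)\big(1-N^{-1}\operatorname{tr}[R^2\tilde TT]\big)=O(\varepsilon^4).$$
By (1), $\tilde\omega-\omega=O(\varepsilon^4)$. This proves the first two assertions of Lemma 3.

*The mean of $W$.* Put $\upsilon=\omega_1\omega_2/(z_1z_2)$. Since $I+z\bar Q=RT$, (16) gives $\mathbb EW=(\upsilon+\mathbb E\beta)T_1RT_2+O(\varepsilon^2)$ in spectral norm. Taking the normalized trace against $R$ determines $\mathbb E\beta$, and so
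$$\mathbb EW=\frac\upsilon{1-\Omega}\,T_1RT_2+O(\varepsilon^2).$$

*The covariance.* Let $\Psi_j$ be the centered version of $\operatorname{tr}[B_jQ_2]$, and put
$$\Psi_i'=(1+\alpha_1-\omega_1/z_1)\operatorname{tr}[(I+z_1Q_1)T_1B_i].$$
Multiply (15) by $T_1B_i$ and take the trace:
$$N\,\mathbb E\big[\operatorname{tr}[B_iQ_1]\Psi_j\big]=N\,\mathbb E[\Psi_i'\Psi_j]+\mathbb E\operatorname{tr}[WB_j(I+z_2Q_2)T_1B_i].$$
We estimate three errors, each as a matrix indexed by $(i,j)$.

- By (8), $\|\Psi'\|_2\le C\sqrt L\varepsilon^2$. Every unit combination of the $\Psi_j$ has standard deviation $O(\varepsilon)$. The first term therefore has norm $O(\sqrt L\varepsilon)$.
- In the second term, replace $W$ and $Q_2$ by their means. By (3) and (5), the error is the expectation of a mixture of matrices $\varepsilon^2\operatorname{tr}[B_iA]\operatorname{tr}[B_jA']$. By (8), its norm is $O(L\varepsilon^2)$.
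- Substituting the formulas for the two means costs $O(\sqrt L\varepsilon^2)$.

What remains is $\upsilon(1-\Omega)^{-1}\operatorname{tr}[T_1RT_2B_jT_1RT_2B_i]$. Its double contour integral against $\bar h(z_1)\bar h(z_2)/(2\pi\mathrm j)^2$ is $\Gamma(B_i,B_j)=\delta_{ij}$. ∎

## Appendix C. Normal Approximation in Total Variation

We prove Lemma 4. We use only $\mathbb EG=0$, the bound (9), and the bound (6) for $w^TG$ with $|w|=1$. Put $u_i=\mathcal MG_i$ and $\|V\|_{(q)}=\sum_{k=0}^q\|D^kV\|_2$. Note that $D^a\mathcal Mg$ is an integral of values of $D^{a+1}g$ against a measure of mass at most one.

*Step 1: derivative bounds.* Let $w,w'$ be unit vectors. The tensor $D^k(w^T\tau w')$ is a sum of contractions, over one index, of $D^a(w^Tu)$ with $D^{b+1}(w'^TG)$, where $a+b=k$. By (6) with $p=1$, a factor of order at least two has operator norm $O(\varepsilon)$ as a map from the contracted index to its other indices. Hence, for unit $v$,
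$$|D^k(w^T\tau w')|\le C\varepsilon\quad(1\le k\le4),\qquad |D^k(w^T\tau w')[v,\cdot]|\le C\varepsilon^2\quad(2\le k\le4).\tag{17}$$
For the second bound, if $a,b\ge1$, one factor receives $v$ and the other is bounded in operator norm. If $a=0$ or $b=0$, use (6) with $p=2$.

The same argument, now using (17), gives $|D^q\rho_{ijk}|\le C\varepsilon^2$ for $1\le q\le3$.

*Step 2: the Stein identity.* Define
$$\mathcal J_{ij}=\langle u_i,\nabla F_j\rangle,\qquad V_2=\mathcal J-I-(\tau-\mathbb E\tau),\qquad (V_3)_{ijk}=\langle\mathcal M\tau_{ij},\nabla F_k\rangle.$$
For smooth $g$ with polynomially bounded derivatives, (3) gives
$$\mathbb E[F^T\nabla g-\operatorname{tr}\nabla^2g]=\mathbb E\langle\Delta,\nabla g\rangle+\mathbb E\langle V_2,\nabla^2g\rangle+\mathbb E\langle\tau-\mathbb E\tau,\nabla^2g\rangle,\tag{18}$$
where the derivatives of $g$ are evaluated at $F$. By (3) again, the last term also equals $\mathbb E\langle V_3,\nabla^3g\rangle$.

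Since $\mathbb E\tau=\operatorname{Cov}G$, we have $V_2=(\langle u_i,\nabla\Delta_j\rangle)+\operatorname{Cov}G-I$. As a map from the contracted index to the other indices, $u$ has norm $O(1)$ and its derivatives have norm $O(\sqrt L\varepsilon)$. By (9), $V_2$ and its first three derivatives are therefore $O(\sqrt L\varepsilon)$ pointwise. Step 1, (9) and the Poincaré inequality also give
$$\|\Delta\|_{(1)}\le C\sqrt L\varepsilon,\qquad \|\tau-\mathbb E\tau\|_{(2)}\le C\sup(|D\tau|+|D^2\tau|),\qquad \|V_3\|_{(3)}\le\sup|\rho|+CL^{3/2}\varepsilon^2.$$

*Step 3: removing derivatives from $g$.* By (17), Gaussian concentration and a net of the unit sphere,
$$\Pr(\|\tau-\mathbb E\tau\|\ge1/8)\le2\cdot81^\ell e^{-cN}.$$
For small $c_0$, the event $\|\mathcal J-I\|\ge1/4$ thus has negligible probability.

Mollify the indicator of $\{\|\mathcal J-I\|\le3/8\}$ at scale $1/(8\ell)$ in each entry of $\mathcal J$. This gives a smooth cutoff $\chi(x)\in[0,1]$ that equals one where $\|\mathcal J-I\|\le1/4$ and vanishes where $\|\mathcal J-I\|>1/2$. Its first three derivatives are polynomially bounded in $N$. Terms that contain a derivative of $\chi$ are therefore negligible.

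On the support of $\chi$, put $U_j=\sum_i(\mathcal J^{-1})_{ji}u_i$, so that $\langle U_j,\nabla F_k\rangle=\delta_{jk}$. Regarded as operators on $\mathbb R^\ell$, the tensors $D^ku$ have norm $O(1)$ by (6). For $1\le k\le3$, the tensors $D^k\mathcal J^T$ have norm $O(\sqrt L\varepsilon)$ by (17) and Step 2. The rules for differentiating products and inverses show that $D^kU$ has operator norm $O(1)$ for $0\le k\le3$.

The Gaussian divergence $\delta v=\langle x,v\rangle-\operatorname{div}v$ is adjoint to $\nabla$. It satisfies the dimension-free bound $\|\delta v\|_{(q)}\le C_q\|v\|_{(q+1)}$ [19, Section 1.5]. For a tensor $V$ with slices $V^j$,
$$\mathbb E\sum_j\langle\chi V^j,\partial_jg(F)\rangle=\mathbb E\Big\langle\delta\Big(\sum_jU_j\,\chi V^j\Big),\,g(F)\Big\rangle.$$
The divergence does not enlarge supports, so this step can be repeated. For $V$ of order $q\le3$ we obtain
$$\big|\mathbb E[\chi\langle V,\nabla^qg(F)\rangle]\big|\le C\|\chi V\|_{(q)}\|g(F)\|_2.\tag{19}$$

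*Step 4: interpolation.* Let $f_t(y)=\mathbb Ef(e^{-t}y+\sqrt{1-e^{-2t}}Z)$. Then $-\partial_tf_t=y^T\nabla f_t-\operatorname{tr}\nabla^2f_t$ and $\|f_t(F)\|_2\le\|f\|_*$. Bessel's inequality for Hermite polynomials gives
$$\|\nabla^qf_t(F)\|_2\le\sqrt{q!}\,(e^{2t}-1)^{-q/2}\|f\|_*.\tag{20}$$
We estimate the change in $\mathbb Ef_t(F)$ over three ranges of $t$.

- For $t\ge1$, apply (18) with $g=f_t$, using either form of its last term. Then use the Cauchy–Schwarz inequality and (20), which is integrable in $t$.
- For $\varepsilon\le t\le1$, split each term on the right of (18) by $1=\chi+(1-\chi)$. Bound the first part by (19). By (20), the second part is a negligible multiple of $\|f\|_*$.
- For $0<t\le\varepsilon$, apply (19) with $V=F$ and $V=I$, whose norms are $O(\sqrt L)$. This gives $|\mathbb E[\chi(f-f_\varepsilon)(F)]|\le C\sqrt L\varepsilon\|f\|_*$. The part with $1-\chi$ is again a negligible multiple of $\|f\|_*$.

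Adding the three contributions and inserting the bounds of Step 2 proves the lemma. ∎

## References

[1] D. Schenck, X. Mestre and M. Pesavento, "Probability of resolution of MUSIC and g-MUSIC: An asymptotic approach," arXiv:2106.08738, 2021.

[2] R. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, 1986.

[3] X. Mestre and M. A. Lagunas, "Modified subspace algorithms for DoA estimation with large arrays," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[4] Z. D. Bai, B. Q. Miao and G. M. Pan, "On asymptotics of eigenvectors of large sample covariance matrix," *Ann. Probab.*, vol. 35, 2007.

[5] P. Vallet, X. Mestre and P. Loubaton, "Performance analysis of an improved MUSIC DoA estimator," arXiv:1503.01271, 2015.

[6] Z. Bao, X. Ding, J. Wang and K. Wang, "Statistical inference for principal components of spiked covariance matrices," *Ann. Statist.*, vol. 50, 2022.

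[7] Y. Hu, Q. Yang and X. Han, "Generalized linear spectral statistics of high-dimensional sample covariance matrices and its applications," arXiv:2406.05811, 2024.

[8] T. Jiang and D. Li, "Approximation of rectangular beta-Laguerre ensembles and large deviations," *J. Theoret. Probab.*, vol. 28, 2015.

[9] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures Algorithms*, vol. 49, 2016.

[10] M. Brennan, G. Bresler and B. Huang, "De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions," arXiv:2103.14011, 2021.

[11] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[12] I. Nourdin and G. Peccati, "The optimal fourth moment theorem," arXiv:1305.1527, 2013.

[13] J. W. Silverstein, "Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices," *J. Multivariate Anal.*, vol. 55, 1995.

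[14] Z. D. Bai and J. W. Silverstein, "Exact separation of eigenvalues of large dimensional sample covariance matrices," *Ann. Probab.*, vol. 27, 1999.

[15] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[16] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, 2006.

[17] R. Adamczak and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probab. Theory Related Fields*, vol. 162, 2015.

[18] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[19] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
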